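# NECESSARY AND SUFFICIENT CONDITIONS FOR EXPONENTIAL RATES IN DENSITY ESTIMATION FOR INDEPENDENT AND ASSOCIATED RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $\{X_n,n\ge1\}$ have a marginal density $f$ in a given class, and let $\theta(f)$ be a parameter in a separable metric space, for instance $f$ itself under the uniform distance. We ask when some estimator has error probabilities at most $e^{-cn}$ for large $n$, at every accuracy, where $c>0$ may depend on the accuracy and on the law of the sequence. For i.i.d. observations and an arbitrary class of densities, we give a necessary and sufficient condition and characterize all attainable exponents. Positivity of Bahadur's bound is not sufficient, even when consistent estimators exist. We then treat stationary associated sequences with a given nonincreasing bound on the covariances, for uniformly bounded classes on $[0,1]$ whose members are bounded away from zero. There are exactly three cases. The parameters estimable at an exponential rate are the $L^1$-continuous ones if the bound vanishes eventually, the weakly continuous ones if it is positive and decays at least geometrically, and the constants otherwise.

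*Keywords:* Density estimation; associated random variables; exponential consistency; Bahadur's bound; large deviations

*AMS Subject Classification:* 62G07, 62G20, 60F10

## 1. INTRODUCTION

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence with marginal density $f$. It is called associated (Esary, Proschan and Walkup, 1967) if
$$\operatorname{Cov}\big(g(X_1,\dots,X_n),h(X_1,\dots,X_n)\big)\ge0$$
for every $n$ and all bounded coordinatewise nondecreasing $g$ and $h$. Independent sequences are associated.

Dewan and Prakasa Rao (1999), following Földes and Révész (1974), sought conditions under which estimators of the form $n^{-1}\sum_k\phi_n(x,X_k)$ are uniformly consistent at an exponential rate, the rate being allowed to depend on the accuracy and on $f$. Their theorem leaves this question open for two reasons. First, it assumes that $n^{-1}\sum_{j\le n}\operatorname{Cov}(X_1,X_j)$ is exponentially small. Under association this average is at least $\operatorname{Var}(X_1)/n$, so no sequence with a density satisfies the assumption. Second, its bound is $\exp(-k_1n/h_n)$, where $h_n\to\infty$ in the usual examples. Kernel estimators with vanishing bandwidth converge subexponentially even in the i.i.d. case (Louani, 1998).

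Here we consider all estimators. Let $\mathcal F$ be a class of densities, $(M,d)$ a separable metric space and $\theta:\mathcal F\to M$ any map. For an estimator $T_n=T_n(X_1,\dots,X_n)$ put
$$e_T(f,\varepsilon)=\liminf_{n\to\infty}-\frac1n\log\Pr\big(d(T_n,\theta(f))>\varepsilon\big).\tag{1.1}$$
We call $T$ *exponentially consistent* if (1.1) is positive for every $\varepsilon>0$ and every law in the model. For i.i.d. data, any prescribed speed $o(n)$ can be obtained from a consistent estimator by splitting the sample and taking a median. The speed $n$ is therefore the first that can restrict the problem.

In the i.i.d. case, Bahadur (1960) and Bahadur, Gupta and Zabell (1980) bounded (1.1) from above for consistent estimators. Kester and Kallenberg (1986) studied attainment of this bound in exponential families, and Puhalskii and Spokoiny (1998) studied minimax exponents. Devroye (1983) proved that every density can be estimated exponentially fast in $L^1$. Barron (1989) characterized uniformly exponentially consistent tests of a simple hypothesis; for posterior distributions see Xing and Ranneby (2008). Attainable exponents of tests on a finite alphabet were described by Hoeffding (1965), Levitan and Merhav (2002) and Tuncel (2005). Criteria for consistency without a rate are due to Le Cam and Schwartz (1960), Dembo and Peres (1994) and Ermakov (2017), and our countable decompositions follow the last two papers.

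For associated sequences with geometrically decaying covariances, the bounds of Ioannides and Roussas (1999), Henriques and Oliveira (2005) and Doukhan and Neumann (2007) have speed $o(n)$.

We characterize exponential consistency, and the attainable exponents, for every class of densities in the i.i.d. case. For associated sequences we characterize exponential consistency for every nonincreasing covariance bound, under a boundedness assumption on the class. These are existence results, and we make no claim about computation.

## 2. THE MAIN THEOREMS

Densities are taken with respect to a $\sigma$-finite Borel measure $\mu$ on $R$. We write $P_q$ and $E_q$ for i.i.d. sampling from a density $q$, which need not belong to $\mathcal F$. Let $B(t,r)$ denote a closed ball in $M$, and let $K(q,f)=\int q\log(q/f)\,d\mu$.

A *kernel* of order $m$ is a bounded Borel function $\phi$ of $(X_1,\dots,X_m)$. It is *admissible* for a nonempty set $A$ of densities if $E_fe^{\phi}\le1$ for all $f\in A$. Define
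$$K^*(q,A)=\sup\{m^{-1}E_q\phi:\ m\ge1,\ \phi\text{ of order }m\text{ admissible for }A\}.\tag{2.1}$$
Regularized divergences of this kind occur in composite versions of Stein's lemma (*cf.* Berta, Brandão and Hirche, 2021). If the weak closure $\bar A$ of $A$ in $L^1(\mu)$ is weakly compact, Lemma 3.1 gives
$$K^*(q,A)=\min_{f\in\bar A}K(q,f).\tag{2.2}$$
For $A\subset\mathcal F$ put
$$b(A,\varepsilon)=\inf\{K^*(g,A):g\in\mathcal F,\ d(\theta(g),\theta(f))>\varepsilon\text{ for some }f\in A\},\tag{2.3}$$
with $\inf\emptyset=\infty$. Then $b(\{f\},\varepsilon)$ is Bahadur's bound.

**THEOREM 2.1** *Let the observations be i.i.d., and let $\mathcal F$ and $\theta$ be arbitrary. An exponentially consistent estimator exists if and only if, for every $\varepsilon>0$, the class $\mathcal F$ is a countable union of sets $A$ with $b(A,\varepsilon)>0$.*

Call $c:\mathcal F\times(0,\infty)\to[0,\infty]$ *attainable* if a single estimator satisfies $e_T(f,\varepsilon')\ge c(f,\varepsilon)$ for all $f\in\mathcal F$ and all $\varepsilon'>\varepsilon>0$.

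**THEOREM 2.2** *Let the observations be i.i.d., and let $\mathcal F$ and $\theta$ be arbitrary. Then $c$ is attainable if and only if there are countably many triples $(A_k,S_k,\beta_k)$, with $\emptyset\ne A_k\subset\mathcal F$, $S_k$ a closed ball in $M$ and $0<\beta_k<\infty$, such that:*

*(a) whenever $0<\beta<c(f,\varepsilon)$ and $\varepsilon'>\varepsilon$, some $k$ has $f\in A_k$, $\beta_k\ge\beta$ and $S_k\subset B(\theta(f),\varepsilon')$;*

*(b) for every density $q$, any finitely many of the balls $S_k$ with $K^*(q,A_k)\le\beta_k$ have a common point.*

The decomposition can be eliminated under the following hypothesis.

**(H)** There are norm compact sets $C_k\subset L^1(\mu)$ such that every $f\in\mathcal F$ can be written as $f=hv$, with $h\in C_k$ and $1/k\le v\le k$ for some $k$.

This covers families that are $L^1$-continuous in a $\sigma$-compact parameter. On a bounded interval it covers all Hölder densities, all densities of bounded variation, and all densities bounded above and away from zero.

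**THEOREM 2.3** *Let the observations be i.i.d. and assume* (H). *Then $c$ is attainable if and only if the following holds.*

**(N)** *For every density $q$, every $\eta>0$ and any finitely many pairs $(f_i,\varepsilon_i)$ with $K(q,f_i)<c(f_i,\varepsilon_i)$, the balls $B(\theta(f_i),\varepsilon_i+\eta)$ have a common point.*

*If the members of $\mathcal F$ are continuous on a compact interval $[a,b]$ and $\theta(f)$ is the restriction of $f$ in $M=C[a,b]$, it suffices to check* (N) *for two pairs at a time.*

Thus, under (H), two-point testing bounds are the only restriction on the exponents of uniform density estimation, simultaneously for all densities and all accuracies.

Now let $u(1)\ge u(2)\ge\dots\ge0$. Let $\mathcal S(u)$ consist of all strictly stationary associated sequences with finite variance and marginal density in $\mathcal F$ such that
$$\operatorname{Cov}(X_1,X_{1+k})\le u(k),\qquad k\ge1.\tag{2.4}$$
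Distribution functions are denoted by capital letters. We call $\theta$ *weakly continuous* if $\|G_j-F\|_\infty\to0$, with $g_j,f\in\mathcal F$, implies $\theta(g_j)\to\theta(f)$.

**THEOREM 2.4** *Let $\mathcal F$ be a uniformly bounded class of Lebesgue densities on $[0,1]$, each of which is bounded away from zero. An estimator that is exponentially consistent for every sequence in $\mathcal S(u)$ exists if and only if:*

*(i) $\theta$ is continuous for the $L^1$ norm, in the case where $u(k)=0$ for some $k$;*

*(ii) $\theta$ is weakly continuous, in the case where $u>0$ and $\limsup k^{-1}\log u(k)<0$;*

*(iii) $\theta$ is constant, in the case where $u>0$ and $\limsup k^{-1}\log u(k)=0$.*

*The sufficiency in (ii) holds for every class of Lebesgue densities on $R$, with an estimator that does not depend on $u$.*

*Remarks 2.5* Dewan and Prakasa Rao (1999) consider densities with Lipschitz constant $k$ on a finite or infinite interval $[a,b]$. For two such densities and $0<h\le\delta$,
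$$\sup_{a+\delta\le x\le b-\delta}|f(x)-g(x)|\le kh+\|F-G\|_\infty/h.$$
So, for known $k$, Theorem 2.4 gives uniform consistency on $[a+\delta,b-\delta]$ at the rate $e^{-cn}$ under any geometric decay of the covariances.

On the other hand, Devroye's theorem does not survive any positive covariance bound, however fast it decays. Take the densities on $[0,1]$ with values in $[1/2,2]$, under $L^1$ loss. The densities $1+\frac12\sin2\pi jx$ show that this parameter is not weakly continuous, so no estimator is exponentially consistent on $\mathcal S(u)$ when $u>0$.

Remarks 4.1 show that Bahadur's bound cannot replace the condition of Theorem 2.1, and that (H) cannot be dropped from Theorem 2.3.

## 3. SOME LEMMAS

Replacing $\mu$ by an equivalent measure affects none of $K$, $K^*$, the topologies of $L^1$, or (H). We may therefore take $\mu$ to be a probability measure in the proofs of Theorems 2.1–2.3. We use Pinsker's inequality $K(q,f)\ge\frac12\|q-f\|_1^2$ and the variational formula
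$$K(q,f)=\sup_{\psi\text{ bounded}}\{E_q\psi-\log E_fe^\psi\}.\tag{3.1}$$
In particular, $K^*(q,A)\le K(q,f)$ for $f\in A$.

A set of densities is relatively weakly compact if and only if it is uniformly integrable. Weakly compact sets are metrizable, since $L^1(\mu)$ is separable. On such a set, $q\mapsto E_q\phi$ is weakly continuous for every kernel $\phi$. Indeed, along a weakly convergent sequence the product densities are uniformly integrable and their integrals over rectangles converge.

For $\beta<\infty$ the set $\{q:K(q,f)\le\beta\}$ is weakly compact. It is weakly closed by (3.1), and uniformly integrable by (3.1) with $\psi=\lambda1_E$.

**LEMMA 3.1** *If $\bar A$ is weakly compact, then (2.2) holds.*

*Proof* A kernel admissible for $A$ is admissible for $\bar A$, by continuity. Hence $K^*(q,A)\le K(q,f)$ for all $f\in\bar A$. The minimum in (2.2) exists because $K(q,\cdot)$ is weakly lower semicontinuous.

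Let $\beta$ be smaller than this minimum. By (3.1) and compactness there are bounded $\psi_1,\dots,\psi_s$ with $E_q\psi_i=0$ such that each $f\in\bar A$ satisfies $E_fe^{\psi_i}<e^{-\beta}$ for some $i$. The kernel
$$\phi=m\beta+\min_{i\le s}\sum_{l=1}^m\psi_i(X_l)$$
is then admissible. By the law of large numbers, $m^{-1}E_q\phi\to\beta$. ■

**LEMMA 3.2** *Let $E_n$ be events determined by $X_1,\dots,X_n$ such that $\sup_{f\in A}P_f(E_n)\le e^{-\beta n}$ for large $n$. If $K^*(q,A)<\beta<\infty$, then $P_q(E_n)\to0$.*

*Proof* Put $\kappa=K^*(q,A)$ and fix $\gamma>0$. Choose an admissible $\phi$ of order $m$ with $\kappa'=m^{-1}E_q\phi>\kappa-\gamma$. Let $\Phi_n$ be the sum of $\phi$ over $\lfloor n/m\rfloor$ disjoint blocks of the sample.

Let $\Psi_n=\beta n$ on $E_n$ and $\Psi_n=\Phi_n$ elsewhere. For large $n$ we have $E_fe^{\Psi_n}\le2$ on $A$, so $E_q\Psi_n\le n\kappa+\log2$. Since $\Phi_n/n\to\kappa'$ in $L^1(P_q)$,
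$$\beta P_q(E_n)+\kappa'(1-P_q(E_n))\le\kappa+o(1).$$
Thus $\limsup P_q(E_n)\le\gamma/(\beta-\kappa)$, and $\gamma$ is arbitrary. ■

Let $U_n(\phi)$ be the average of $\phi$ over all ordered $m$-tuples of distinct observations among the first $n$. It is the average, over permutations of the sample, of means over $\lfloor n/m\rfloor$ disjoint blocks. As in Hoeffding (1963), Jensen's inequality gives
$$E_f\exp\{\lfloor n/m\rfloor U_n(\phi)\}\le(E_fe^\phi)^{\lfloor n/m\rfloor}.\tag{3.2}$$
The next lemma is a form of the large deviation upper bound for $U$-statistics (*cf.* Eichelsbacher and Schmock, 2002).

**LEMMA 3.3** *Fix a density $f$, numbers $\beta,\gamma>0$ and kernels $\phi_1,\dots,\phi_s$. Outside an event of $P_f$-probability at most $e^{-\beta n+o(n)}$, there is a density $q$, depending on the sample, with $K(q,f)\le\beta$ and $|U_n(\phi_l)-E_q\phi_l|\le\gamma$ for all $l\le s$.*

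*Proof* Let $m$ be the largest order of the kernels, and choose $\lambda$ with $\lambda\gamma/3\ge m\beta+\log2$. By bounded approximation there are a finite Borel partition $\pi$ of $R$ and kernels $\phi_l'$, constant on products of its cells, such that
$$E_f\exp(\lambda|\phi_l-\phi_l'|)\le2.$$
By (3.2) and Markov's inequality, $U_n(|\phi_l-\phi'_l|)\le\gamma/3$ outside an event of probability $O(e^{-\beta n})$. By (3.1) applied to product densities, $E_q|\phi_l-\phi_l'|\le\gamma/3$ whenever $K(q,f)\le\beta$.

Let $q$ be obtained by rescaling $f$ on each cell so that the cell receives its empirical frequency. Then $K(q,f)$ is the divergence of the cell frequencies from the cell probabilities. Counting types gives
$$P_f(K(q,f)>\beta)\le(n+1)^{|\pi|}e^{-\beta n}.$$
Finally, $E_q\phi_l'$ is the average of $\phi'_l$ over all tuples of observations, with repetitions allowed. It differs from $U_n(\phi_l')$ by $O(1/n)$, uniformly in the sample. ■

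**LEMMA 3.4** *For every nonempty set $A$ of densities and every $\beta>0$, there are events $R_n(A,\beta)$, determined by $X_1,\dots,X_n$, with the following properties.*

*(i) $P_f(R_n(A,\beta))\le e^{-\beta n}$ for all $f\in A$.*

*(ii) Let $f$ be a density, let $0<\beta<\infty$, and let $(A_j,\beta_j)$, $j\in J$, be finitely many pairs. Suppose that no density $q$ satisfies both $K(q,f)\le\beta$ and $K^*(q,A_j)\le\beta_j$ for all $j\in J$. Then*
$$P_f\Big(\bigcap_{j\in J}R_n(A_j,\beta_j)^c\Big)\le e^{-\beta n+o(n)}.\tag{3.3}$$

*Proof* The set $\{q:K^*(q,A)>\beta\}$ is the union of the norm open sets $\{q:E_q\phi>m\beta\}$ over admissible kernels. By separability, countably many kernels $\phi_1,\phi_2,\dots$, of orders $m_1,m_2,\dots$, give the same union. Put
$$R_n(A,\beta)=\bigcup_{l:\,m_l\le n}\big\{\lfloor n/m_l\rfloor U_n(\phi_l)>\beta n+l\big\}.$$
Part (i) follows from (3.2) and $\sum_{l\ge1}e^{-l}<1$.

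For (ii), let $\phi_{jl}$, of order $m_{jl}$, be the kernels attached to $(A_j,\beta_j)$. Every $q$ in the weakly compact set $\{K(q,f)\le\beta\}$ satisfies
$$E_q\phi_{jl}>m_{jl}\beta_j+2\gamma$$
for some $j$, $l$ and $\gamma>0$. By compactness, finitely many pairs $(j,l)$ and a single $\gamma$ suffice. Apply Lemma 3.3 to these kernels. Outside its exceptional event, one of them has $U_n(\phi_{jl})>m_{jl}\beta_j+\gamma$. For large $n$ this implies $R_n(A_j,\beta_j)$. ■

Lemma 3.1 of Dewan and Prakasa Rao (1999) compares the expectation of a product with the product of expectations up to an additive error. We need a multiplicative comparison.

**LEMMA 3.5** *Let $Y_1,\dots,Y_n$ be associated and $[0,1]$-valued. Suppose that $\operatorname{Cov}(Y_i,Y_j)\le\eta^{|i-j|}$ for $i\ne j$, where $0<\eta\le1/160$. Then, for $0\le\lambda\le1$,*
$$E\prod_{i=1}^n(1+\lambda Y_i)\le\prod_{i=1}^n\big(1+\lambda(EY_i+8\eta)\big).\tag{3.4}$$

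*Proof* Put $\delta=8\eta$ and $V_s=\prod_{j=s}^n(1+\lambda Y_j)$, with $V_s=1$ for $s>n$. The means $Z_s=EV_s$ are nonincreasing in $s$. We claim that
$$c(i,s):=\operatorname{Cov}(Y_i,V_s)\le\delta^{s-i}Z_s,\qquad 1\le i\le n,\quad s>i.\tag{3.5}$$
This is trivial for $s>n$, and we use downward induction on $r=s-i$.

Let $s\le n$ and $t=s+2r$. Write $V_{s+1}=WV_t$, where $W$ is the product of the factors with index strictly between $s$ and $t$, so that $1\le W\le4^r$. The function
$$4^rY_sV_t+V_{s+1}-Y_sV_{s+1}=V_t\{4^rY_s+(1-Y_s)W\}$$
is coordinatewise nondecreasing. Its covariance with $Y_i$ is therefore nonnegative, which gives
$$\operatorname{Cov}(Y_i,Y_sV_{s+1})\le4^r\operatorname{Cov}(Y_i,Y_sV_t)+c(i,s+1).$$
Next, $E(Y_sV_t)\ge EY_s\,Z_t$, and $Y_i+Y_s-Y_iY_s$ is nondecreasing. Hence
$$\operatorname{Cov}(Y_i,Y_sV_t)\le\operatorname{Cov}(Y_iY_s,V_t)+\operatorname{Cov}(Y_i,Y_s)Z_t\le c(i,t)+c(s,t)+\eta^rZ_t.$$
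Since $V_s=V_{s+1}+\lambda Y_sV_{s+1}$, the induction hypothesis yields
$$c(i,s)\le\{2\delta^{r+1}+4^r(2\delta^{2r}+\eta^r)\}Z_s\le\delta^r(2\delta+8\delta+\tfrac12)Z_s\le\delta^rZ_s.$$
This proves (3.5). Taking $s=i+1$ gives $Z_i\le(1+\lambda(EY_i+\delta))Z_{i+1}$, and (3.4) follows. ■

## 4. PROOFS OF THEOREMS 2.1–2.3

Throughout, $t$ ranges over a countable dense subset of $M$, and empty sets are discarded. We say that an index $k$ is *rejected* when $R_n(A_k,\beta_k)$ occurs.

*Proof of Theorem 2.1* Let $T$ be exponentially consistent and let $\varepsilon>0$. The sets
$$A_{t,k}=\{f\in\mathcal F:\ d(\theta(f),t)<\varepsilon/8,\ \ P_f(d(T_n,t)>\varepsilon/4)\le e^{-n/k}\text{ for all }n\ge k\}$$
cover $\mathcal F$. Suppose that $g\in\mathcal F$ and $d(\theta(g),\theta(f))>\varepsilon$ for some $f\in A_{t,k}$. Then $P_g(d(T_n,t)>\varepsilon/4)\to1$, so Lemma 3.2 forces $K^*(g,A_{t,k})\ge1/k$. Thus $b(A_{t,k},\varepsilon)\ge1/k$.

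Conversely, fix $r\ge1$ and put $\varepsilon=2^{-r}$. Write $\mathcal F=\bigcup_kA_k$, and choose $0<\beta_k<b(A_k,\varepsilon)$ and $f_k\in A_k$. Let $T_n^{(r)}=\theta(f_k)$ for the first $k\le n$ that is not rejected, and let $T_n^{(r)}=\theta(f_1)$ if there is none.

Let $f\in A_k$ and $n\ge k$. Since $K^*(f,A_k)=0$, we have $d(\theta(f),\theta(f_k))\le\varepsilon$. An error larger than $\varepsilon$ can therefore occur in only two ways.

- The index $k$ is rejected. This has probability at most $e^{-\beta_kn}$.
- Some $j<k$ with $d(\theta(f),\theta(f_j))>\varepsilon$ is not rejected. For such $j$ we have $K^*(f,A_j)>\beta_j$. The function $K^*(\cdot,A_j)$ is norm lower semicontinuous, so by Pinsker's inequality it exceeds $\beta_j$ on $\{q:K(q,f)\le\beta\}$ for some $\beta>0$. Lemma 3.4(ii) makes the probability exponentially small.

Hence $T^{(r)}_n$ is within $2^{-r}$ of $\theta(f)$, except with exponentially small probability.

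We combine these estimators by the method of Lepskii (1990). Let $\hat r$ be the largest $r\le n$ such that $d(T_n^{(i)},T_n^{(j)})\le2^{-i}+2^{-j}$ for all $i,j\le r$, and put $T_n=T_n^{(\hat r)}$. Suppose that $n\ge r$ and $d(T_n^{(i)},\theta(f))\le2^{-i}$ for all $i\le r$. Then $\hat r\ge r$ and $d(T_n,\theta(f))\le3\cdot2^{-r}$. So $T$ is exponentially consistent. ■

*Proof of Theorem 2.2* Suppose that $T$ attains $c$. For each $t$, all positive rationals $r,\beta$ and each integer $k\ge1$, take the triple $(A,S,\beta)$ with $S=B(t,r)$ and
$$A=\{f\in\mathcal F:\ P_f(T_n\notin S)\le e^{-(\beta+1/k)n}\text{ for all }n\ge k\}.$$
Given $f$ and $\varepsilon<\varepsilon'$, we can choose $t$ and $r$ so that $B(\theta(f),\varepsilon'')\subset S\subset B(\theta(f),\varepsilon')$ for some $\varepsilon''>\varepsilon$. For any positive rational $\beta<c(f,\varepsilon)$ we then have $f\in A$ when $k$ is large. This gives (a). If $K^*(q,A)\le\beta$, Lemma 3.2 gives $P_q(T_n\in S)\to1$. Finitely many such balls must therefore intersect, which is (b).

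Conversely, assume (a) and (b). Go through $k=1,\dots,n$ in order. Keep $k$ if it is not rejected and $S_k$ meets the intersection of the balls kept so far. Let $T_n$ be a point of the final intersection, chosen in advance for each finite set of indices. The empty intersection is understood to be $M$.

Let $f\in A_k$ and $n\ge k$. If $T_n\notin S_k$, then either $k$ is rejected, or there is a set $J\subset\{1,\dots,k-1\}$ of unrejected indices with
$$S_k\cap\bigcap_{j\in J}S_j=\emptyset.$$
Fix such a $J$. If $K(q,f)\le\beta_k$, then $K^*(q,A_k)\le\beta_k$. By (b), $q$ cannot also satisfy $K^*(q,A_j)\le\beta_j$ for all $j\in J$. Lemma 3.4(ii) thus applies with $\beta=\beta_k$. There are finitely many sets $J$, so
$$P_f(T_n\notin S_k)\le e^{-\beta_kn+o(n)}.$$
By (a), $T$ attains $c$. ■

*Proof of Theorem 2.3* Suppose that $T$ attains $c$ and $K(q,f_i)<c(f_i,\varepsilon_i)$. Lemma 3.2 with $A=\{f_i\}$ gives $P_q(T_n\in B(\theta(f_i),\varepsilon_i+\eta))\to1$. Hence (N) is necessary.

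Assume (N). Fix for each $f$ an index $k$ and a factorization $f=hv$ as in (H). For rationals $0<\beta<\beta'$, put $\sigma=(\beta'-\beta)/4$ and $\lambda=\beta'/\sigma$. Since $C_k$ is uniformly integrable, there is $\gamma=\gamma(k,\beta,\beta')>0$ such that
$$\int hv\,(v/v')^\lambda\,d\mu\le e^{\beta'}\tag{4.1}$$
whenever $hv$ is a density, $h\in C_k$, $1/k\le v,v'\le k$ and $\|v-v'\|_1\le\gamma$.

For each $k,\beta,\beta',t$ and each rational $r>0$, consider the densities $f\in\mathcal F$ of index $k$ for which some $\varepsilon$ satisfies
$$c(f,\varepsilon)>\beta',\qquad d(\theta(f),t)+\varepsilon<r.\tag{4.2}$$
Divide them into countably many sets $A$, in each of which the factors $v$ have $L^1$-diameter at most $\gamma$. We check the conditions of Theorem 2.2 for the triples $(A,B(t,r),\beta)$. Condition (a) is immediate.

For (b), suppose that $K^*(q,A_i)\le\beta_i$ for finitely many triples. Each $A_i$ is uniformly integrable, so Lemma 3.1 gives $\bar f_i\in\bar A_i$ with $K(q,\bar f_i)\le\beta_i$. Choose $f_{il}=h_{il}v_{il}\in A_i$ converging weakly to $\bar f_i$ as $l\to\infty$. Passing to a subsequence, $h_{il}\to h_i$ in norm and $v_{il}\to v_i$ in the weak-star topology of $L^\infty$. Then $\bar f_i=h_iv_i$ and $\|v_{il}-v_i\|_1\le\gamma_i$.

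Let $q_l$ be $q$ conditioned on the set
$$\{h_{il}\ge e^{-\sigma_i}h_i\text{ for all }i\}.$$
The $q$-probability of this set tends to one, because $q$ vanishes almost everywhere on $\{h_i=0\}$. By dominated convergence, $K(q_l,\bar f_i)\to K(q,\bar f_i)$. By (3.1) and (4.1), for large $l$,
$$\int q_l\log(v_i/v_{il})\,d\mu\le\lambda_i^{-1}\{K(q_l,\bar f_i)+\beta_i'\}\le2\sigma_i.$$
Consequently
$$K(q_l,f_{il})\le K(q_l,\bar f_i)+3\sigma_i<\beta_i'$$
for all $i$ and some $l$. Apply (N) to $q_l$, the $f_{il}$ and the accuracies supplied by (4.2). For small $\eta$ the resulting point lies in every $B(t_i,r_i)$. This proves (b).

For the last assertion, (N) for two pairs gives $\sup_{[a,b]}|f_i-f_j|\le\varepsilon_i+\varepsilon_j$. The continuous function $\max_i(f_i-\varepsilon_i)$ then lies in all the balls. ■

*Remarks 4.1* We give an example with Lebesgue densities on $[0,2]$, where $\theta(f)$ is the restriction of $f$ in $C[1,2]$. Put $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$. Let $\mathcal F_0$ consist of the densities that equal $1/2$ on $[1,2]$ and, on each $I_j$, equal $1$ on a set of half its measure and $0$ elsewhere.

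For $f\in\mathcal F_0$, let $\bar f_j$ be $f$ with its values on $I_j$ replaced by $1/2$. Let $g_{f,j}$ be $\bar f_j$ with $\frac14\sin(2^{j+1}\pi(x-1))$ added on $[1,1+2^{-j}]$. Let $\mathcal F$ consist of $\mathcal F_0$ and all the $g_{f,j}$. Every member is Lipschitz on $[1,2]$, so a frequency polygon estimates $\theta$ consistently.

Put $c=\infty$ on $\mathcal F_0$ and $c(g_{f,j},\varepsilon)=2^{-j-2}$. Suppose that $h\in\mathcal F$, $\theta(h)\ne\theta(g_{f,j})$ and $K(q,h)<\infty$. Then $q$ vanishes on half of $I_j$, so
$$K(q,g_{f,j})\ge-\log(1-2^{-j-2})>2^{-j-2}.$$
Hence (N) holds with $c>0$. In particular, Bahadur's bound is positive at every density and every accuracy.

Nevertheless, no exponentially consistent estimator exists. The set $\mathcal F_0$ is closed in $L^1$. By Baire's theorem, any countable cover of $\mathcal F$ has a member $A$ such that $A\cap\mathcal F_0$ is dense in a ball of $\mathcal F_0$, with centre $f$, say. For large $j$, rapidly alternating modifications of $f$ on $I_j$ lie in this ball and converge weakly to $\bar f_j$. Thus
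$$K^*(g_{f,j},A)\le K(g_{f,j},\bar f_j)\le2^{-j}.$$
So $b(A,1/8)=0$, and Theorem 2.1 applies.

## 5. PROOF OF THEOREM 2.4

We use the following facts. Independent variables are associated. Association is preserved by nondecreasing maps, by negating all the variables, and by limits in distribution (Esary, Proschan and Walkup, 1967). Uncorrelated associated variables are jointly independent (Newman and Wright, 1981). For associated $X,Y$ and nondecreasing $\psi$ with Lipschitz constant $L$, we have $\operatorname{Cov}(\psi(X),\psi(Y))\le L^2\operatorname{Cov}(X,Y)$ (Newman, 1980).

**Case (i).** If $u(m)=0$, then $X_m,X_{2m},\dots$ are i.i.d. Since $\mathcal S(u)$ also contains the i.i.d. sequences, Theorem 2.1 decides the question.

If $g_j\to f$ in $L^1$, then $K(g_j,f)\le\int(g_j-f)^2/f\to0$. An $L^1$-discontinuity at $f$ therefore gives an $\varepsilon>0$ with $b(A,\varepsilon)=0$ for every $A$ containing $f$.

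Suppose instead that $\theta$ is $L^1$-continuous. For each $f$ choose $r>0$ such that $d(\theta(g),\theta(f))\le\varepsilon/2$ whenever $\|g-f\|_1\le2r$. The set $A=\{g\in\mathcal F:\|g-f\|_1<r\}$ has its weak closure in the closed ball of radius $r$. By (2.2) and Pinsker's inequality, $b(A,\varepsilon)\ge r^2/2$. Countably many such sets cover $\mathcal F$.

**Sufficiency in (ii).** Let $\psi:R\to[0,1]$ be nondecreasing and Lipschitz, with mean $p=E\psi(X_1)$, and let $0<\varepsilon<1$. Put $\eta=\varepsilon/160$. For a sufficiently large step $s$, the variables $Y_i=\psi(X_{a+si})$ satisfy the hypothesis of Lemma 3.5 for every offset $a$. Since $(1+\lambda)^y\le1+\lambda y$ on $[0,1]$,
$$\Pr\Big(\sum_{i=1}^NY_i\ge N(p+\varepsilon)\Big)\le\Big\{\frac{1+\lambda(p+\varepsilon/2)}{(1+\lambda)^{p+\varepsilon}}\Big\}^N.$$
The expression in braces is less than one for small $\lambda>0$. The same argument applies to $1-\psi$. Splitting the sample into $s$ progressions shows that $n^{-1}\sum_{i\le n}\psi(X_i)\to p$ at an exponential rate.

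Let $F_n$ be the empirical distribution function. As $F$ is continuous, finitely many such $\psi$ control $\|F_n-F\|_\infty$ to any given accuracy. So $\Pr(\|F_n-F\|_\infty>\varepsilon)$ is exponentially small.

Take a countable subset of $\mathcal F$ that is dense for the distance $\|F-G\|_\infty$. Let $\hat f_n$ be its first member whose distance from $F_n$ is within $1/n$ of the infimum. Then
$$\|\hat F_n-F\|_\infty\le2\|F_n-F\|_\infty+1/n.$$
If $\theta$ is weakly continuous, $\theta(\hat f_n)$ is therefore exponentially consistent. No bounds on the densities were used.

**Necessity in (ii) and (iii).** Sufficiency in (iii) is trivial. Suppose that the stated condition fails. We construct one sequence in $\mathcal S(u)$ for which $e_T(f,\varepsilon)=0$ for every estimator $T$ that is consistent on $\mathcal S(u)$.

*Step 1: parameters.* We may assume $u\le1$. There are $f,g_j\in\mathcal F$, $\varepsilon>0$ and $D\ge1$ with
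$$d(\theta(g_j),\theta(f))>2\varepsilon,\qquad g_j\le Df.$$
Put $w_j=\int_0^1|G_j-F|\le1$. We choose integers $1=L_0<L_1<\cdots$ and probabilities $p_j$ as follows.

- In case (ii), we can take $w_j\to0$. Put $L_j=j^2+1$ and $p_j=2^{-j-6}$. Pass to a subsequence of the $g_j$ so that $w_j\le u(L_j)/8$.
- In case (iii), take all the $g_j$ equal. Choose $L_j$ with $\{j-\log u(L_j)\}/L_j\to0$, and put $p_j=2^{-j-6}u(L_j)$.

In both cases
$$\sum_jp_j<\infty,\qquad\frac{\log(DL_j/p_j)}{L_j}\to0,\qquad p_jw_j\le2^{-j-6}u(L_j).\tag{5.1}$$

*Step 2: the sequence.* At each level $j\ge1$ take four stationary $0$–$1$ sequences $\xi^+,\xi^-,\zeta^+,\zeta^-$, which we call switches. The value of a switch at time $i$ is the maximum of its own i.i.d. Bernoulli seeds at times $i-L_j+1,\dots,i$. Choose the seed probabilities so that $E\xi^\pm=p_j/D$ and $E\zeta^\pm=p_j$. All seeds, at all levels, are independent.

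Put $a_{ji}^\pm=\xi_{ji}^\pm-\zeta_{ji}^\pm/D$. These variables lie in $[-1/D,1]$ and have mean zero. Define
$$F_{ji}=F+a^+_{ji}(G_j-F)_+-a^-_{ji}(G_j-F)_-.\tag{5.2}$$
Almost everywhere, the derivative of $F_{ji}$ has the form $f+a(g_j-f)$ with $a\in[-1/D,1]$, so it is nonnegative. Thus $F_{ji}$ is a continuous distribution function, and $EF_{ji}=F$.

Let $X_i^{(0)}$ be i.i.d. with density $f$, independent of the seeds, and define
$$X_i^{(j)}=F_{ji}^{-1}\big(F(X_i^{(j-1)})\big).$$
By induction, every $X_i^{(j)}$ has density $f$. It equals $X_i^{(j-1)}$ unless one of the four switches of level $j$ is on at time $i$. The $L^1$ distance between two quantile functions equals that between their distribution functions. Hence
$$\Pr(X_i^{(j)}\ne X_i^{(j-1)})\le4p_j,\qquad E|X_i^{(j)}-X_i^{(j-1)}|\le4p_jw_j.\tag{5.3}$$
By the Borel–Cantelli lemma, $X_i^{(j)}$ is eventually equal to a limit $X_i$. The sequence $\{X_i\}$ is stationary with marginal density $f$.

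Each $X_i^{(j)}$ is nondecreasing in $X_i^{(0)}$ and in the seeds of $\xi^-$ and $\zeta^+$. It is nonincreasing in the seeds of $\xi^+$ and $\zeta^-$. After negating the latter seeds, we see that $\{X_i^{(j)}\}$, and hence $\{X_i\}$, is associated.

*Step 3: covariances.* For $[0,1]$-valued variables,
$$|\operatorname{Cov}(X,Y)-\operatorname{Cov}(X',Y')|\le E|X-X'|+E|Y-Y'|.\tag{5.4}$$
Let $L_l\le k<L_{l+1}$. Then $X_1^{(l)}$ and $X_{1+k}^{(l)}$ are independent. By (5.1), (5.3) and (5.4),
$$\operatorname{Cov}(X_1,X_{1+k})\le8\sum_{j>l}p_jw_j\le u(k)/8.$$
The same bound holds for each sequence $X^{(j)}$. In particular $\{X_i\}\in\mathcal S(u)$.

Now put
$$Y_i^{(j)}=G_j^{-1}\big(F(X_i^{(j-1)})\big).$$
This sequence is stationary and associated, with marginal density $g_j$. Its covariances vanish at lags $k\ge L_{j-1}$. For $L_l\le k<L_{l+1}\le L_{j-1}$ we treat the two cases separately.

- In case (ii), $E|Y_i^{(j)}-X_i^{(j-1)}|=w_j\le u(k)/8$. By (5.4), the covariance is at most $3u(k)/8$.
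- In case (iii), $Y_i^{(j)}$ differs from $G_j^{-1}(F(X_i^{(l)}))$ with probability at most $4\sum_{m>l}p_m\le u(k)/16$. The latter variables are independent at lag $k$, so the covariance is at most $u(k)/8$.

Thus $Y^{(j)}\in\mathcal S(u)$ for every $j$.

*Step 4: comparison.* Let $E_{jn}$ be the event that, at all times $1,\dots,n$, the switches of level $j$ satisfy $\xi^\pm=1$ and $\zeta^\pm=0$, and all switches of higher levels are zero. On this event $F_{ji}=G_j$, so $X_i=Y_i^{(j)}$ for $i\le n$. The event is independent of $Y^{(j)}$, which depends only on lower levels.

Each seed of $\xi^\pm$ at level $j$ has success probability at least $p_j/(DL_j)$. Successes at times $1,1+L_j,1+2L_j,\dots$ keep the switch on. The events that the remaining switches are zero are decreasing in independent seeds, so they are positively correlated. Therefore
$$\Pr(E_{jn})\ge\Big(\frac{p_j}{DL_j}\Big)^{2(n/L_j+1)}\prod_{m\ge j}(1-p_m)^{4n}.$$
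If $T$ is consistent on $\mathcal S(u)$, then
$$\Pr\big(d(T_n(X),\theta(f))>\varepsilon\big)\ge\Pr(E_{jn})\Pr\big(d(T_n(Y^{(j)}),\theta(g_j))\le\varepsilon\big),$$
and the last factor tends to one. For the sequence $X$ it follows that
$$e_T(f,\varepsilon)\le\frac{2\log(DL_j/p_j)}{L_j}+8\sum_{m\ge j}p_m$$
for every $j$. By (5.1) the right side tends to zero, so $e_T(f,\varepsilon)=0$. ■
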